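# How large must the training graph be? Capacity thresholds for inductive node-level learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inductive node predictor is trained on labelled graphs and applied to a new graph from the same latent position model. We ask how much training data it needs to match an oracle that knows the model and sees $m$ nodes, with no regularity assumption on the kernel and no restriction on the architecture. The answer depends on the Shannon capacity $C$ of one edge, which is $\log 2$ for unrestricted kernels.

Suppose that we train on $T$ graphs with $n$ nodes each. On test graphs of size $m$, the minimax excess risk drops from $1/2$ to $0$ at $n\sqrt T=e^{(1+o(1))mC}$. Thus one graph with about $2^m$ nodes is enough, whereas about $4^m$ independent graphs of size $m$ are needed. For the limit risk on large test graphs the transition is gradual: if $nT=e^{\beta mC}$, the minimax excess risk tends to $\min\{1/2,(1-\beta)_+\}$. We also find the threshold when sparsity varies with the graph size. All bounds are non-asymptotic.

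## 1 Introduction

Keriven and Viegas (2026) proposed a framework for **inductive node-level learning from a single graph**. An equivariant predictor $h$ has a risk $R^{(m)}(h)$ at each graph size $m$. It is *risk-transferable* if these risks converge, and its limit risk is then $R(h)$. For Latent Position Models (LPMs), they bound the excess risk of stable, convergent classes of Graph Neural Networks (GNNs). They also show that the optimal risk is at least the Bayes risk with observed latent variables.

Their framework attaches to each model a decreasing sequence of Bayes risks $R_m^\star=\min_h R^{(m)}(h)$. This raises a question with no counterpart for i.i.d. data: **how far down this sequence can a given training set take us?** With one training graph of size $n$ and an arbitrary kernel, we show that the answer is $m=(1+o(1))\log_2 n$. We determine it for any number of training graphs and any range of edge probabilities.

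The answer shows that dependence between training nodes can help. For test graphs of size $m$, the relevant resource is the number of observed *pairs* of nodes. Spreading the labels over small independent graphs squares the number of labels needed (Tab. 1).

| Training data | Test graphs of size $m$ | Limit risk |
|---|---|---|
| One large graph | $2^m$ | $2^m$ |
| Independent graphs of size $m$ | $4^m$ | $2^m$ |

*Table 1. Number of labelled nodes necessary and sufficient to reach $R_m^\star+o(1)$ for all kernels, up to factors $2^{o(m)}$.*

**Outline.** Sec. 2 defines the minimax problem. Sec. 3 treats test graphs of size $m$, and Sec. 4 treats the limit risk. The Appendix contains the proofs.

**Related work.** The inductive bounds of Vasileiou et al. (2025) allow arbitrary dependence within a graph. They decay with the number of graphs, but not with their size. Tang et al. (2013) prove universal consistency for a class of kernels in the transductive setting. Tahmasebi and Weber (2026) find an exponential cost of size generalization for i.i.d. samples under source conditions. Dan (2026) determines how many unaligned graphs a two-sample test needs against a planted partition.

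Graphon estimation (Gao et al., 2015; Klopp and Verzelen, 2019) does not settle our question. For arbitrary graphons, the optimal error in cut distance is of order $1/\sqrt{\log n}$. The usual counting lemma (Lovász, 2012) loses a further factor $2^{O(m^2)}$ when passing to the law of an $m$-node graph. Treating disjoint subgraphs as i.i.d. samples gives the bound $n=2^{O(m^2)}$. We know of no published sharp threshold for this problem.

We borrow several tools:

- channel simulation and soft covering (Han and Verdú, 1993; Bennett et al., 2002; Harsha et al., 2010);
- the boosting proof of weak regularity (Frieze and Kannan, 1999; Trevisan et al., 2009), applied to learning graphs by Hu et al. (2023);
- estimation by minimizing a cut norm (Borgs et al., 2015);
- random coding for multiple-access channels (Cover and Thomas, 2006).

## 2 A minimax framework for inductive node-tasks

**Settings.** Fix $0\le a<b\le1$. An LPM $\mathcal P$ draws i.i.d. latent variables $x_i\sim P_x$ in a space $\mathcal X$, and then independent edges $A_{ij}\sim\mathrm{Ber}(w(x_i,x_j))$. The kernel $w:\mathcal X^2\to[a,b]$ is symmetric and measurable.

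Each node has a feature $z_i$ in a fixed finite set $\mathcal Z$ and a label $y_i\in\{0,1\}$. We call $(z_i,y_i)$ its *mark*. By enlarging $\mathcal X$, we may assume that the mark is a function of $x_i$, so noisy features and labels are covered. We write $P_m$, or $P_m[P_x,w]$, for the law of $(A,Z,Y)$ on $m$ nodes.

Logarithms are natural. Constants, including those hidden in $\lesssim$ and $O(\cdot)$, depend only on $|\mathcal Z|$.

### 2.1 Two excess risks

A predictor is an equivariant map from graphs $G=(A,Z)$ to one number in $[0,1]$ per node. Its risk is the error probability of the corresponding randomized classifier:
$$R^{(m)}(h)=\mathbb E_{P_m}|h(G)_1-y_1|.$$

**Subsampling.** Any rule $h$ for node $1$ of an $m$-node graph extends to larger graphs, as in subagging (Bühlmann and Yu, 2002). Let $\bar h(G)_i$ be its average over the subgraphs induced by all ordered $m$-tuples of distinct nodes starting with $i$. Then $\bar h$ is equivariant. Since the loss is affine in the prediction,
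$$R^{(M)}(\bar h)=R^{(m)}(h)\qquad\text{for all }M\ge m.\tag{1}$$
Hence $\bar h$ is risk-transferable under every LPM. It also follows that $R_m^\star$ decreases to $R^\star_{\rm GML}$, the infimum of $R(h)$ over risk-transferable predictors.

**Minimax risks.** A learner knows $a,b,m$. It receives $T\ge1$ independent labelled graphs of size $n\ge m$ and returns a predictor $\hat h$. We study
$$\mathcal E_m=\inf_{\hat h}\sup_{\mathcal P}\big[\mathbb ER^{(m)}(\hat h)-R_m^\star\big],\qquad 
\mathcal E_m^{\lim}=\inf_{\hat h}\sup_{\mathcal P}\big[\mathbb ER(\hat h)-R_m^\star\big].$$
In the second quantity, $\hat h$ must be risk-transferable under every $\mathcal P$. By (1) and random guessing, $\mathcal E_m^{\lim}\le\mathcal E_m\le1/2$.

### 2.2 The capacity of an edge

Let $\mathrm{kl}(u\|r)$ be the divergence between Bernoulli laws. There is a unique $r\in(a,b)$ with $\mathrm{kl}(a\|r)=\mathrm{kl}(b\|r)$. Their common value $C=C(a,b)\le\log2$ is the **capacity** of the channel that maps $u\in[a,b]$ to $\mathrm{Ber}(u)$. For instance,
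$$C(0,1)=\log2,\qquad C(0,\alpha)=\log\big(1+\alpha(1-\alpha)^{(1-\alpha)/\alpha}\big)\underset{\alpha\to0}{\sim}\alpha/e.$$
The bounds $a,b$ may depend on $m$. Throughout, we assume that $m\ge3$ and
$$\tau:=\sqrt{\frac{\log m}{mC}}\le1.$$
Our results are sharp when $\tau\to0$. For kernels bounded by $\alpha$, this means $m\alpha\gg\log m$.

## 3 Learning for test graphs of a given size

**Theorem 3.1 (All-or-nothing threshold).** *Let $\gamma=\log(n\sqrt T)/(mC)$. There is a constant $c$ such that:*

1. *if $\gamma\ge1+c\tau$, then $\mathcal E_m\le c/m$;*
2. *if $\gamma\le1-c\tau$, then $\mathcal E_m\ge1/2-c/m$.*

The lower bound holds on stochastic block models without features. On these models the oracle labels almost every node correctly, while the learner performs at chance level.

### 3.1 Why the number of pairs suffices

A *$K$-colouring* is a measurable map $\chi:\mathcal X\to[K]$. For bounded $U:\mathcal X^2\to\mathbb R$, define
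$$\|U\|_K=\sup_{\chi,\chi'}\sum_{u,v\in[K]}\Big|\mathbb E\big[U(x,x')\mathbf 1\{\chi(x)=u,\ \chi'(x')=v\}\big]\Big|,$$
where $x,x'\sim P_x$ are independent.

**Lemma 3.2 (Counting lemma in total variation).** *There is an integer $K$ with $\log K\le(1+O(\tau))mC$ such that, for every $P_x$, every assignment of marks and all kernels $w,w'$ with values in $[a,b]$,*
$$\mathrm{TV}\big(P_m[P_x,w],P_m[P_x,w']\big)\le m^2\|w-w'\|_K+2/m.$$

The reason is that a row of the adjacency matrix can be simulated from one of $K$ messages. The kernel therefore matters only through $K\times K$ tables, which can be estimated from about $K^2$ pairs.

The difficulty is that the colours are hidden and the training graphs are not aligned. We show that an approximate kernel can be built from the data and $\mathrm{poly}(m)$ bits of advice per node. The learner tries every advice string on a small part of the data and selects a predictor on the rest.

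### 3.2 Why fewer pairs fail

We build a model with an almost exact symmetry that exchanges the two labels. Only edges between a few *rare* nodes break this symmetry. Rare nodes have about $e^{mC}$ possible types, which the oracle can just decode. Unless the learner has already seen a *pair* of rare types present in the test graph, it cannot tell the labelling from its complement.

### 3.3 Size-dependent sparsity

Keriven and Viegas also consider the kernel $\alpha_Mw$ at size $M$, with $w\in[0,1]$ and a known nonincreasing sequence $\alpha_M\in(0,1]$. The training graph is then sparser than the test graph.

**Theorem 3.3.** *In this model, let $T=1$ and $C=C(0,\alpha_m)$, and assume $n\alpha_n\ge m^7$. Then both conclusions of Thm. 3.1 hold with $\gamma=\log(n\sqrt{\alpha_n})/(mC)$.*

For $\alpha_M=M^{-\zeta}$ with $0<\zeta<1$, the critical training size thus satisfies
$$\log n\sim\frac{2\,m^{1-\zeta}}{(2-\zeta)e}.$$

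## 4 Learning for the limit risk

We return to kernels that do not vary with the size. A very large test graph reveals the kernel, so only the labels remain to be learned. This changes both the relevant resource and the shape of the transition.

**Theorem 4.1 (Learning curve).** *Let $\beta=\log(nT)/(mC)$. Then*
$$\Big|\mathcal E_m^{\lim}-\min\big\{\tfrac12,(1-\beta)_+\big\}\Big|\lesssim\tau.$$
*The lower bound holds even if the learner is told $P_x$ and $w$.*

The formula has a simple explanation. The oracle has an advantage only on nodes whose latent variable it can locate more finely than the training set resolves. This takes $\beta mC$ nats per node. A set of $\kappa m$ nodes meets about $\kappa(1-\kappa/2)m^2$ pairs, each carrying at most $C$ nats. So the fraction $\kappa$ of such nodes is at most $2(1-\beta)$, and each of them costs $1/2$.

**Corollary 4.2.** *There is a learner which, from one labelled graph of size $n$ drawn from any LPM, returns a risk-transferable predictor with*
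$$\mathbb ER(\hat h)\le R^\star_{\lfloor\log_2n\rfloor}+O\Big(\sqrt{\tfrac{\log\log n}{\log n}}\Big).$$
*In particular, $\mathbb ER(\hat h)\to R^\star_{\rm GML}$ for every LPM. If the index is replaced by $\lceil(1+\epsilon)\log_2n\rceil$ with $\epsilon>0$ fixed, the minimax gap tends to $\min\{1/2,\epsilon/(1+\epsilon)\}$.*

This is Thm. 4.1 with $[a,b]=[0,1]$ and $T=1$.

## 5 Conclusion and outlooks

We determined the exponential order of the training set needed for distribution-free inductive node classification on LPMs. At a fixed test size the threshold counts pairs of nodes, and for the limit risk it counts labels.

**Outlooks.** Our learners are not computationally efficient, and our hard instances have exponentially many blocks. Smooth kernels in low dimension should need far less data. We have not determined the exact width of the transition in Thm. 3.1, nor how its jump turns into the curve of Thm. 4.1 as the test graph grows.

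# Appendix

App. A develops the common tools, App. B proves the upper bounds, and App. C proves the lower bounds. We set $\eta=m^{-3}$. We often use $\tau^2mC=\log m$ and $\tau\ge m^{-1/2}$, together with two standard facts.

- **Plug-in.** The Bayes predictor of a model $\mathcal P'$ has excess risk at most $2\,\mathrm{TV}(P_m,P'_m)$ under $\mathcal P$.
- **Selection.** Minimizing the empirical risk over a finite list $\mathcal H$, on $V$ fresh independent graphs of size $m$, loses at most $\sqrt{2\log(2|\mathcal H|)/V}$ in expectation against the best member of $\mathcal H$.

## A Tools

### A.1 Simulating a row

Write $L_u(1)=u/r$ and $L_u(0)=(1-u)/(1-r)$. Let $\mathrm{BC}(u,u')=\sqrt{uu'}+\sqrt{(1-u)(1-u')}$.

**Lemma A.1.** *Let $\xi\sim\mathrm{Ber}(u)$. Then*
$$\mathbb EL_u(\xi)^t\le e^{t(1+5t)C}\qquad(u\in[a,b],\ 0<t\le1),\tag{2}$$
$$\mathbb EL_u(\xi)^{-t}\le e^{-t(1-t)e^{-t}C}\qquad(u\in\{a,b\},\ 0<t<1).\tag{3}$$
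*In particular, $\mathrm{BC}(u,r)\le e^{-C/7}$ for $u\in\{a,b\}$.*

*Proof.* We first show that $L_u\le e$, a consequence of Majani and Rumsey (1991) that has a short direct proof. Since $\partial_u\mathrm{kl}(u\|r)=\operatorname{logit}u-\operatorname{logit}r$, the number $\operatorname{logit}r$ is the average of $\operatorname{logit}u$ over $[a,b]$. Hence $r=g_1/(g_0+g_1)$, where $g_1$ and $g_0$ are the geometric means of $u$ and $1-u$ over $[a,b]$. Jensen's inequality gives $g_0+g_1\le1$, so
$$r\ge g_1\ge\exp\int_0^1\log(bs)\,ds=b/e.$$
Likewise $1-r\ge(1-a)/e$.

For $p\in(-1,1]$ and $L\in[0,e]$,
$$L^{1+p}-1-(1+p)(L-1)\le p(1+p)e^p\,(L\log L-L+1).$$
Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives are ordered because $pL^p\le pe^p$. Integrating against $\mathrm{Ber}(r)$ gives
$$\mathbb EL_u(\xi)^p\le1+p(1+p)e^p\,\mathrm{kl}(u\|r).$$
By convexity, $\mathrm{kl}(u\|r)\le C$ on $[a,b]$, with equality at the endpoints. Take $p=\pm t$, and use $(1+t)e^t\le1+5t$. The last claim is (3) at $t=1/2$. ∎

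Set
$$B_0=e^{(1+5\tau)mC}(2/\eta)^{1/\tau},\qquad K_0=\lceil2B_0\log(2/\eta)\rceil,\qquad K=2|\mathcal Z|K_0.$$
Then $\log K\le(1+O(\tau))mC\lesssim m$.

**Lemma A.2.** *For $l\le m$, there are a random seed $\omega$ and maps $\mathrm{enc}_\omega:[a,b]^l\to[K_0]$ and $\mathrm{dec}_\omega:[K_0]\to\{0,1\}^l$ such that, for every $u$, the law of $\mathrm{dec}_\omega(\mathrm{enc}_\omega(u))$ is within $\eta$ of $Q_u=\bigotimes_j\mathrm{Ber}(u_j)$ in total variation.*

*Proof.* Let $\Lambda_u(\xi)=\prod_jL_{u_j}(\xi_j)$. By (2) with $t=\tau$ and Markov's inequality, $Q_u(\Lambda_u>B_0)\le\eta/2$.

The seed consists of independent $\xi^i\sim\mathrm{Ber}(r)^{\otimes l}$ and uniform $U_i\in[0,1]$, for $i\le K_0$. The encoder returns the first $i$ with $B_0U_i\le\Lambda_u(\xi^i)\le B_0$, or $1$ if there is none. The decoder returns $\xi^i$.

Each trial succeeds with probability at least $1/(2B_0)$, so all trials fail with probability at most $\eta/2$. Given success, the output has law $Q_u(\cdot\mid\Lambda_u\le B_0)$, which is within $\eta/2$ of $Q_u$. ∎

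Once the seed and the other latent variables are fixed, the mark of a node and the code of its row form a $K$-colouring of its latent variable.

### A.2 Proof of Lemma 3.2

Replace $w$ by $w'$ on one pair of nodes at a time. Consider the step for the pair $\{1,2\}$, and let $F$ be the marked graph with this entry omitted. The two laws at this step are at distance
$$\max_{|\phi|\le1}\mathbb E\big[(w-w')(x_1,x_2)\,\phi(F)\big].$$
Condition on $x_3,\dots,x_m$ and the edges among these nodes. Then $F$ depends only on the marks of nodes $1,2$ and their rows towards $\{3,\dots,m\}$. Given $x_1,x_2$, these rows are independent and have laws of the form $Q_u$.

Simulate them by Lemma A.2 with independent seeds. This changes the expectation by at most $4\eta$. Given the seeds, $\phi(F)$ is a function of a $K$-colour of $x_1$ and a $K$-colour of $x_2$, so the expectation is at most $\|w-w'\|_K$. Summing over the $\binom m2$ steps proves the lemma. ∎

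### A.3 Replacing the model by a finite one

**Lemma A.3.** *Let $\mu$ be the empirical measure of $M\ge m^7K$ independent draws from $P_x$. For each fixed kernel $w$ with values in $[a,b]$,*
$$\mathbb E\,\mathrm{TV}(P_m[\mu,w],P_m[P_x,w])\lesssim1/m.$$

*Proof.* Choose $m$ disjoint sets of $m^6K$ indices uniformly at random. Let $\mu_1,\dots,\mu_m$ be the corresponding empirical measures. Replace the law of $x_i$ by $\mu_i$, for $i=1,\dots,m$ in turn.

At step $i$, the other latent variables are independent of $\mu_i$. Given them, only the law of the mark and row of node $i$ changes. By Lemma A.2, the change is at most $2\eta$ plus the seed-average of the distance between the images of $\mu_i$ and $P_x$ under a $K$-colouring. That distance has expectation at most $\sqrt{K/(m^6K)}=\eta$. The total expected change is therefore at most $3m\eta$.

Averaging over the index sets amounts to sampling $m$ of the $M$ points without replacement, and preserves the bound by convexity. Sampling with replacement adds at most $m^2/M$. ∎

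For the next lemma, let $A_{ij}\sim\mathrm{Ber}(\rho\,w(x_i,x_j))$ on $M$ nodes, where $\rho\in(0,1]$ is known. View matrices as functions on $[M]^2$, with the uniform measure on $[M]$. Let $\hat w$ minimize $\|A/\rho-\hat w\|_K$ over symmetric matrices with entries in $[a,b]$. Let $\hat{\mathcal P}$ be the LPM on $[M]$ with kernel $\hat w$ and the marks of these $M$ nodes. Note that $\hat w$ does not use the labels.

**Lemma A.4.** *If $\rho M\ge m^7$ and $\rho M^2\ge m^{14}K^2$, then $\mathbb E\,\mathrm{TV}(\hat P_m,P_m)\lesssim1/m$.*

*Proof.* Let $\Theta_{ij}=w(x_i,x_j)$. By minimality, $\|\hat w-\Theta\|_K\le2\|A/\rho-\Theta\|_K$.

Condition on the latent variables and put $H=K^2+2M\log K$. Up to a diagonal term of size at most $1/M$, the last norm is the maximum of at most $e^H$ sums
$$\frac1{\rho M^2}\sum_{i<j}\epsilon_{ij}(A_{ij}-\rho\Theta_{ij}),\qquad|\epsilon_{ij}|\le2.$$
Bernstein's maximal inequality bounds the expected maximum by
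$$O\Big(\sqrt{H/(\rho M^2)}+H/(\rho M^2)\Big)=O(\eta).$$
Apply Lemma 3.2 on $[M]$, and then Lemma A.3. ∎

## B Upper bounds

### B.1 Proof of Thm. 3.1, part 1

Let $J=m^6$ and $D=m^{16}$. For $c$ large enough, the hypothesis gives $n\sqrt T\ge2D^2m^6K$.

**Batches.** If $n\ge Dm$, cut each graph into $D$ disjoint induced subgraphs of size $n'=\lfloor n/D\rfloor$, and put $T'=T$. Otherwise $T\ge D$, and we form $D$ groups of $T'=\lfloor T/D\rfloor$ graphs of size $n'=n$. Either way, we obtain $D$ independent batches of $T'$ graphs of size $n'\ge m$, with
$$\nu:=n'T'\ge n'\sqrt{T'}\ge K/\eta^2.$$

**Estimating one table.** Fix a kernel $w'$ with values in $[a,b]$ and colourings $\chi,\chi'$, with colour probabilities $p_u,p'_v$. Let $\hat\Gamma_{uv}$ be the average of
$$(A_{ii'}-w'(x_i,x_{i'}))\,\mathbf 1\{\chi(x_i)=u,\ \chi'(x_{i'})=v\}$$
over all ordered pairs of distinct nodes that lie in a common graph of one batch. Let $\Gamma_{uv}=\mathbb E\hat\Gamma_{uv}$.

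Terms on disjoint pairs are independent. Terms on the same two nodes have covariance at most $p_up'_v$. Terms sharing one node have covariance at most $p_u^2p'_v$ or $p_u(p'_v)^2$, according to the position of the third node. Counting these cases gives
$$\operatorname{Var}\hat\Gamma_{uv}\le\frac{p_up'_v}{T'}\Big(\frac4{n'^2}+\frac{2(p_u+p'_v)}{n'}\Big).$$
By Cauchy–Schwarz with weights $p_up'_v$,
$$\mathbb E\sum_{u,v}|\hat\Gamma_{uv}-\Gamma_{uv}|\le\Big(\frac{4K^2}{T'n'^2}+\frac{4K}{T'n'}\Big)^{1/2}\le3\eta.\tag{4}$$

**An ideal procedure.** We first describe a procedure with access to $w$ and the latent variables. Start from $w_1\equiv r$. In round $j\le J$, choose colourings $\chi_j,\chi'_j$ that attain $\|w-w_j\|_K$ up to $\eta$. Compute $\hat\Gamma$ on batch $j$, using these colourings and $w'=w_j$. Set $\psi_j=\operatorname{sign}\hat\Gamma$ and
$$g_j(x,x')=\tfrac12\big[\psi_j(\chi_j(x),\chi'_j(x'))+\psi_j(\chi_j(x'),\chi'_j(x))\big],$$
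$$w_{j+1}=\operatorname{clip}_{[a,b]}(w_j+\eta g_j).$$
Only finitely many $w_j$ can occur, and we fix the colourings for each in advance. Thus $w_j,\chi_j,\chi'_j$ are independent of batch $j$.

Since $w-w_j$ is symmetric, its inner product with $g_j$ in $L^2(P_x^{\otimes2})$ satisfies
$$\langle w-w_j,g_j\rangle=\sum_{u,v}\psi_j(u,v)\Gamma_{uv}\ge\sum_{u,v}|\Gamma_{uv}|-2\sum_{u,v}|\hat\Gamma_{uv}-\Gamma_{uv}|.$$
By (4), its expectation is at least $\mathbb E\|w-w_j\|_K-7\eta$. Clipping does not increase the distance to $w$, so
$$\|w-w_{j+1}\|_2^2\le\|w-w_j\|_2^2-2\eta\langle w-w_j,g_j\rangle+\eta^2.$$
Summing over the $J=\eta^{-2}$ rounds gives $J^{-1}\sum_j\langle w-w_j,g_j\rangle\le\eta$. Therefore
$$\mathbb E\min_{j\le J}\|w-w_j\|_K\le8\eta.\tag{5}$$

**A list computed from the data.** The *signature* of $x$ is its mark together with its $2J$ colours $\chi_j(x),\chi'_j(x)$. Signatures lie in a known set of size at most $K^{2J+1}$. The value $w_j(x,x')$ is a known function of the two signatures and of $\psi_1,\dots,\psi_{j-1}$. In turn, $\psi_j$ is a known function of the earlier tables and of the edges and signatures in batch $j$.

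A *guess* consists of:

- a signature for each of the $J\nu$ nodes in the first $J$ batches;
- an index $j\le J$;
- a list of $m\nu$ further signatures.

For each guess, the learner runs the recursion above and obtains the $j$-th kernel on signatures. It forms the LPM whose latent variable is uniform on the guessed list, and adds its Bayes predictor to $\mathcal H$. Then
$$\log|\mathcal H|\le\log J+(J+m)\nu(2J+1)\log K\lesssim m^{13}\nu.$$

One guess consists of the true signatures, the index attaining the minimum in (5), and the signatures of $m\nu\ge m^7K$ points for which the bound of Lemma A.3 holds for $w_j$. By Lemma 3.2 and (5), its model is within $O(1/m)$ of $P_m$ in expected total variation. By the plug-in bound, the best member of $\mathcal H$ has expected excess risk $O(1/m)$.

**Selection.** The remaining batches contain $V\ge(D-J)T'\lfloor n'/m\rfloor\ge m^{15}\nu/4$ independent graphs of size $m$. Selecting from $\mathcal H$ on these graphs costs a further $O(1/m)$. ∎

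### B.2 Proof of Thm. 3.3, upper bound

Apply Lemma A.4 to the kernel $\alpha_mw$, with $[a,b]=[0,\alpha_m]$, $M=n$ and $\rho=\alpha_n/\alpha_m\ge\alpha_n$. Its hypotheses hold for $c$ large enough. Return the Bayes predictor of $\hat{\mathcal P}$. ∎

### B.3 Proof of Thm. 4.1, upper bound

For an unlabelled graph $G$ of size $m$, let $\pi_i(x)=\mathbb P(G\mid x_i=x)/\mathbb P(G)$ be the posterior density of $x_i$ with respect to $P_x$. Set $\pi_i=0$ if $\mathbb P(G)=0$.

**Lemma B.1 (Few nodes are finely located).** *There is a constant $c_1$ with the following property. If $1\le s\le m$ and $\log B\ge(1-\frac s{2m}+c_1\tau)mC$, then with probability at least $1-2/m$, fewer than $s$ nodes satisfy $\pi_i(x_i)>B$.*

*Proof.* Fix a set $S$ of $s$ nodes. Define a law $\mathbb Q$ for the latent variables and $G$ by redrawing all pairs that meet $S$ from $\mathrm{Ber}(r)$, and all features in $S$ uniformly. Under $\mathbb Q$, the variables $(x_i)_{i\in S}$ are independent of $G$. Hence
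$$\mathbb Q\Big(\prod_{i\in S}\pi_i(x_i)>B^s\Big)\le B^{-s}.$$

At most $s(m-s/2)$ pairs meet $S$. By (2), the density $\Lambda=d\mathbb P/d\mathbb Q$ satisfies
$$\mathbb P\big(\Lambda>(B/m^2)^s\big)\le\Big[|\mathcal Z|\,m^2B^{-1}e^{(1+5\tau)(m-s/2)C}\Big]^{\tau s}\le m^{-2s}$$
for $c_1$ large enough. So the probability that $\pi_i(x_i)>B$ for all $i\in S$ is at most $m^{-2s}+(B/m^2)^sB^{-s}=2m^{-2s}$. Sum over the at most $m^s$ sets $S$. ∎

**Known kernel.** Suppose first that the learner knows the whole model except the label function $g(x)=2y(x)-1$. Put
$$B=nT/m^5,\qquad s=\big\lceil2m\big((1-\beta)_++(c_1+5)\tau\big)\big\rceil.$$
If $s>m$, the constant prediction $1/2$ already satisfies the bound of the theorem. Otherwise Lemma B.1 applies, and $B\ge1$. Let $p_i=\int\pi_i\mathbf 1\{\pi_i>B\}\,dP_x$. By exchangeability,
$$\mathbb Ep_1=\mathbb P(\pi_1(x_1)>B)\le(s+2)/m.\tag{6}$$

The learner draws $\nu=\lceil m^2B\rceil$ points $x^1,\dots,x^\nu$ from $P_x$. For each $\sigma\in\{\pm1\}^\nu$, it defines
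$$l_i=\frac1\nu\sum_{j=1}^\nu\sigma_j\,\pi_i(x^j)\mathbf 1\{\pi_i(x^j)\le B\},\qquad f_i=\operatorname{clip}_{[-1,1]}(l_i/p_i),$$
and $h_\sigma(G)_i=(1+f_i)/2$. If $p_i=0$, take $f_i=\operatorname{sign}l_i$.

Given $G$, the excess risk at node $1$ is $\varphi(\bar g)$, where
$$\bar g=\int g\,\pi_1\,dP_x,\qquad\varphi(u)=\tfrac12(|u|-f_1u).$$
On $[l_1-p_1,l_1+p_1]$ we have $\varphi\le p_1/2$. Indeed, $\varphi$ vanishes there if $|l_1|\ge p_1$. Otherwise it is convex and equals $(p_1^2-l_1^2)/(2p_1)$ at both endpoints.

Let $l=\int g\,\pi_1\mathbf 1\{\pi_1\le B\}\,dP_x$, so that $|\bar g-l|\le p_1$. Since $\varphi$ is $1$-Lipschitz,
$$\varphi(\bar g)\le p_1/2+|l_1-l|.$$
For the choice $\sigma_j=g(x^j)$, the variable $l_1$ has mean $l$ and variance at most $B/\nu\le m^{-2}$, given $G$. By (6), the best $h_\sigma$ therefore has expected excess risk at most $(1-\beta)_++O(\tau)$.

The training set contains at least $nT/(2m)$ independent graphs of size $m$, and $\nu\le2nT/m^3$. Selecting among the $2^\nu$ predictors thus costs $O(1/m)$.

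**Unknown kernel.** Let $m'=nT+m$, and note that $m'C\ge\log m'$. Choose $M$ large enough for Lemma A.4 to apply at size $m'$ with $\rho=1$.

We define a rule for node $1$ of a test graph with $m+M$ nodes. Compute $\hat w$ from the last $M$ nodes. With their features, this specifies $\hat{\mathcal P}$ up to its labels. Run the known-kernel learner with this specification on the training set, and apply its output to the first $m$ nodes.

Condition on the last $M$ nodes, including their hidden labels and the edges among them. The training graphs and the first $m$ nodes are distributed as disjoint induced subgraphs of a sample from $P_{m'}$. Replacing $\mathcal P$ by $\hat{\mathcal P}$ therefore changes both the expected loss and $R_m^\star$ by at most $\mathrm{TV}(\hat P_{m'},P_{m'})$, whose mean is $O(1/m')$. Under $\hat{\mathcal P}$, the known-kernel bound holds.

Finally, (1) extends this rule to a risk-transferable predictor with the same risk. ∎

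## C Lower bounds

### C.1 A random block model that the oracle can decode

Take $m^3$ *common* names and $k\ge m^3$ *rare* names. A latent variable is $x=(v,\varepsilon)$, where $\varepsilon$ is a uniform sign. Independently, $v$ is a uniform rare name with probability $\kappa$ and a uniform common name otherwise. Write $-x=(v,-\varepsilon)$. Features are constant.

The *key* of two points $x=(v,\varepsilon)$ and $x'=(v',\varepsilon')$ is
$$\mathrm{key}(x,x')=\begin{cases}\{x,x'\}&\text{if both names are rare},\\(\{v,v'\},\varepsilon\varepsilon')&\text{otherwise}.\end{cases}$$
Draw a table $\theta$ indexed by keys, with i.i.d. entries in $\{a,b\}$ of mean $r$. Set $w(x,x')=\theta_{\mathrm{key}(x,x')}$. Negating all signs can change the kernel only between rare nodes.

**Proposition C.1.** *There is a constant $c_0$ with the following property. Suppose that*
$$c_0\tau\le\kappa\le1-c_0\tau,\qquad\log k\le(1-\kappa/2-c_0\tau)mC.$$
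*Then $X=(x_1,\dots,x_m)$ can be recovered from $(\theta,A)$ with probability $1-O(1/m)$ over $\theta,X,A$.*

In particular, $R_m^\star$ is $O(1/m)$ on average over $\theta$, for any label function.

*Proof.* With probability $1-O(1/m)$, the $m$ names are distinct and the number of rare nodes is within $\tau m$ of $\kappa m$. This follows from a union bound and Hoeffding's inequality. Fix such an $X$. All pairs then have distinct keys. There are at least $m_0=(c_0-1)\tau m$ nodes of each kind, and
$$m_0C\ge(c_0-1)\log m.$$
We take $c_0$ large, so that in particular $m_0\ge4$.

**Step 1: common nodes, up to a global sign.** A *sketch* assigns to each node either a common latent value or a star. We require distinct names and at least $m_0$ unstarred nodes. The true sketch $\bar X$ stars the rare nodes. A pair containing a star has key $*$, and we set $\theta_*=r$.

Given only the table entries between common names, the edges are independent, with the parameters prescribed by $\bar X$. We choose a sketch of maximum likelihood.

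Suppose that another sketch changes the keys of $N$ pairs. By the Bhattacharyya bound, the probability that its likelihood is at least that of $\bar X$ is at most
$$\mathbb E\prod_e\mathrm{BC}\big(\theta_{\mathrm{key}(e)},\theta_{\mathrm{key}'(e)}\big).$$
Each sketch uses each key other than $*$ at most once. We can therefore greedily choose at least $N/3$ changed pairs, no two of which share such a key. Their factors are independent. Each has mean at most $e^{-C/7}$, by Lemma A.1 and the concavity of $\mathrm{BC}$ in each argument. The other factors are at most $1$, so the probability is at most $e^{-NC/21}$.

Let $d\ge1$ be the Hamming distance from the other sketch to $\{\bar X,-\bar X\}$. We claim that $N\ge dm_0/8$. Let $I$ be the set of nodes whose name differs, counting the star as a name. Split the common nodes outside $I$ into $I_+$ and $I_-$, according to whether their sign agrees. Then $d=|I|+\min|I_\pm|$.

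- Suppose $|I|\ge d/2$. Each $i\in I$ is unstarred in at least one of the two sketches. Its pairs with the other unstarred nodes of that sketch all change key, with at most one exception, caused by a swap of two names. Hence $N\ge|I|(m_0-2)/2\ge dm_0/8$.
- Otherwise $\min|I_\pm|>d/2>|I|$, and so $\max|I_\pm|\ge m_0/3$. Every pair between $I_+$ and $I_-$ changes key. Hence $N\ge dm_0/6$.

This proves the claim. Step 1 therefore returns $\pm\bar X$, except with probability
$$\sum_{d\ge1}2(2m^4)^de^{-dm_0C/168}=O(1/m).$$

**Step 2: rare nodes and the global sign.** A *candidate* is an assignment $X'$ with distinct names whose sketch is $\bar X$ or $-\bar X$. For a set $E$ of pairs, let
$$\Lambda(X';E)=\prod_{\{i,j\}\in E}L_{w(x'_i,x'_j)}(A_{ij}).$$
Accept $X'$ if it passes the following tests.

- **(T1)** For each rare node $i$, $\Lambda(X';E)>m^4$, where $E$ consists of the pairs joining $i$ to common nodes.
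- **(T2)** For each nonempty set $S$ of rare nodes, $\Lambda(X';E)>(km^2)^{|S|}$, where $E$ consists of the pairs meeting $S$.
- **(T3)** $\Lambda(X';E)>m^4$, where $E$ consists of the pairs of rare nodes.

We show that $X$ is the only accepted candidate with probability $1-O(1/m)$. We do not condition on the outcome of Step 1, and we combine the two steps by a union bound.

*The truth is accepted.* The sets in (T1) and (T3) have at least $m_0$ pairs. By (3) with $t=1/2$, each of these tests fails with probability at most $m^2e^{-m_0C/7}\le m^{-2}$.

In (T2), with $s=|S|$,
$$|E|=s\big(m-\tfrac{s+1}2\big)\ge sm(1-\kappa/2-\tau).$$
Apply (3) with $t=\tau$, and use $(1-\tau)e^{-\tau}\ge1-2\tau$. The test fails with probability at most
$$\exp\Big(\tau s\big[\log(km^2)-(1-\kappa/2-3\tau)mC\big]\Big)\le m^{-(c_0-5)s}.$$
These probabilities sum to $O(1/m)$.

*False candidates are rejected.* Suppose that none of the keys of $X'$ on $E$ is a key of $X$ on $E$. The corresponding table entries are then independent of each other and of the edges in $E$. Since they have mean $r$, we get $\mathbb E\Lambda(X';E)=1$, and Markov's inequality applies.

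Let $X'\ne X$ have sketch $\sigma\bar X$, where $\sigma=\pm1$. Let $S=\{i:x'_i\ne\sigma x_i\}$, a set of rare nodes. There are three cases, and in each the stated test uses keys of the kind just described.

- Some $i\in S$ receives a name that occurs in $X$. Its statistic in (T1) depends only on $(i,\sigma x'_i)$, which has at most $2m^2$ possible values. The probability that any such candidate passes is at most $2/m^2$.
- The set $S$ is nonempty, and all names given to it are absent from $X$. By (T2) for $S$, the probability that any such candidate passes is at most
$$2\sum_{s\ge1}\binom ms\frac{(2k)^s}{(km^2)^s}=O(1/m).$$
- The set $S$ is empty, so that $X'=-X$. It passes (T3) with probability at most $m^{-4}$. ∎

### C.2 Proof of Thm. 3.1, part 2, and of Thm. 3.3, lower bound

For Thm. 3.1, take $\kappa=c_0\tau$, $k=\lceil m^3n\sqrt T\rceil$ and labels $y=(1+\varepsilon)/2$. If $c\ge2c_0+4$, the hypotheses of Prop. C.1 hold. It remains to show that every learner has risk $1/2-O(1/m)$ or more, on average over $\theta$.

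Generate each edge by comparing its probability with an independent uniform variable. Call an unordered pair of rare names, possibly equal, *exposed* if two nodes in the same training graph carry these names. Let $\Omega$ be the event that no pair of test nodes carries an exposed pair. Then
$$\mathbb P(\Omega^c)\le\binom m2\,T\binom n2\,\frac2{k^2}\le m^{-4}.$$

Consider the following transformation. Negate the signs of all test nodes. For every unexposed pair of rare names, exchange the entries $\theta_{\{x,x'\}}$ and $\theta_{\{-x,-x'\}}$.

Given the training latent variables, this negates uniform signs and permutes i.i.d. table entries, so it preserves the joint law. It also preserves $\Omega$ and the training data. On $\Omega$, it preserves the test adjacency matrix and flips every test label. Since $|\hat y-0|+|\hat y-1|=1$, the average risk is at least $\mathbb P(\Omega)/2$. This proves Thm. 3.1.

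For Thm. 3.3, use the same model with $[a,b]=[0,\alpha_m]$ and $k=\lceil m^3n\sqrt{\alpha_n}\rceil$. Generate the training graph with this kernel. Then retain each pair independently with probability $\rho=\alpha_n/\alpha_m$, and set the other entries to zero. Only retained pairs count as exposed. Since $m\alpha_m\ge mC\ge1$,
$$\mathbb P(\Omega^c)\le\rho\,m^2n^2/k^2\le m^{-3}.$$
The same transformation applies, conditionally also on the retained pairs. ∎

### C.3 Proof of Thm. 4.1, lower bound

Take
$$k=m^3nT,\qquad\kappa=\min\{1,2(1-\beta)\}-(2c_0+6)\tau.$$
If $\kappa<c_0\tau$, the claim follows from $\mathcal E_m^{\lim}\ge0$, which holds by considering constant labels. Otherwise Prop. C.1 applies, because $\log k\le(\beta+3\tau)mC$.

Give each latent value an independent fair label, and reveal $\theta$ to the learner. In a test graph of any size, node $1$ has a rare latent value absent from the training set with probability at least $\kappa(1-m^{-3})$. On this event, its label is independent of everything the learner observes. The average risk is therefore at least $\kappa/2-m^{-3}$ at every test size, and also in the limit by bounded convergence.

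Subtracting the average Bayes risk, which is $O(1/m)$, gives
$$\mathcal E_m^{\lim}\ge\min\{\tfrac12,1-\beta\}-O(\tau).\qquad∎$$
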